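# Global Optimality of Over-the-air Federated Policy Gradient: Receiver Noise as Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated policy gradient is known to approach stationary points, and its analysis counts receiver noise as an error. For softmax policies, however, stationarity does not imply good performance, and the noiseless method can need a number of iterations that is doubly exponential in the horizon. We prove that receiver noise supplies the missing exploration, for tabular softmax policies and any initial distribution with full support. If the controller slightly shrinks the parameters in each round, then $N$ agents on a fading channel come within $\tilde O(1/\sqrt{NK})$ of the global optimum in $K$ rounds, using one trajectory per agent and round. This rate is optimal up to logarithms, and all constants are polynomial in the problem parameters. Without shrinkage the algorithm still converges globally, and its worst-case rate is $K^{-\Theta((1-\gamma)\log A/A)}$ for $A$ actions and discount factor $\gamma$.

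**Index Terms.** Over-the-air aggregation, policy gradient, federated reinforcement learning, global convergence, linear speedup.

## I. Introduction

Policy gradient (PG) methods solve reinforcement learning (RL) problems by running stochastic gradient descent on the parameters of a policy. They need many trajectories, so federated RL divides the sampling among agents. Over-the-air aggregation lets these agents transmit at once, and the channel returns a faded, noisy sum of their gradients.

Yang, Huang, Dey and Shi [1] introduced the resulting algorithm and bounded its average squared gradient norm. Receiver noise and fading enter their bounds as error terms. This leaves open whether the algorithm learns a good policy. For softmax policies the gradient is small near every deterministic policy, including the worst one.

The question is delicate even without a channel. Exact softmax PG converges to an optimal policy [3], but the $O(1/K)$ rate in [4] has a constant that depends on the iterates. Li, Wei, Chi and Chen [5] showed that it can take $S^{2^{\Omega(1/(1-\gamma))}}$ iterations with $S$ states. Remedies include a log-barrier, for which [6] gives $\tilde O(\epsilon^{-6})$ samples, a different parameterization [7], and a reweighted gradient [8]. Policy mirror descent attains $\tilde O(\epsilon^{-2})$ samples from estimates of all action values [9].

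In the federated setting, Labbi et al. [10] obtain $O(1/(N\epsilon^3))$ samples per agent for unregularized softmax PG, in terms of a non-uniform Łojasiewicz constant. Over the air, Jang, Lyu and Noh [11] obtain $O(1/(N\epsilon^2))$ for $N=O(\epsilon^{-1/2})$, up to approximation and sketching errors. Their method handles function approximation, but it inverts local Fisher matrices and assumes that fading has been compensated.

Channel noise has previously been used for Bayesian sampling [12] and for escaping saddle points in principal component analysis [13]. With shrinkage, our recursion is a form of stochastic gradient Langevin dynamics. The general nonconvex guarantees for that method are exponential in the dimension and the inverse temperature [14].

This paper makes three contributions.

- We show that over-the-air PG with shrinkage finds an $\epsilon$-optimal policy in $\tilde O(1/(N\epsilon^2))$ rounds for up to $1/\epsilon$ agents. The guarantee holds for the last iterate, has no error floor, and needs no instantaneous channel knowledge.
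- We determine the worst-case rate of the unmodified algorithm of [1], up to a universal constant in the exponent.
- We identify the mechanism. Although the gradient moves the logits much faster than the noise does, it cannot lift the largest logit far above the largest of independent Gaussian processes. A neglected action therefore returns to the top, and the algorithm performs a randomized value iteration.

Section II formulates the problem, Section III states the results, Section IV gives two examples, and Section V concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $x_{(j)}$ is the $j$-th largest entry of $x$, with ties broken by index. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## II. Problem Formulation

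### A. Federated Reinforcement Learning

There are $N$ agents, each with an independent copy of one Markov decision process (MDP). It has $S$ states, at most $A\ge2$ actions per state, kernel $P$, loss $l$, initial distribution $\rho$ and discount factor $\gamma$. Let $H=1/(1-\gamma)$. For a policy with parameter $\theta$, define
$$J_s(\theta)=\mathbb E\Big[\sum_{t\ge0}\gamma^t l(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad J(\theta)=\sum_s\rho(s)J_s(\theta).$$
Fix an optimal deterministic policy $a^*=a^*(s)$, with transition matrix $P^*$ and values $J_s^*$ and $J^*$. The goal is to make the gaps $e_s(\theta)=J_s(\theta)-J_s^*$ small.

### B. Policy Gradient

The policy is $\pi(a|s;\theta)\propto\exp(\theta_{sa})$, and $\theta_s$ denotes the vector of logits at state $s$. Let $D_x(s)=\sum_t\gamma^t\,\mathbb P(s_t=s\mid s_0=x)$ and
$$q_{sa}=l(s,a)+\gamma\sum_{s'}P(s'|s,a)J_{s'}-J_s,\qquad g_{sa}=\pi(a|s)\,q_{sa}.$$
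The softmax gradient formula [3] and the Bellman equations give
$$\frac{\partial J_x}{\partial\theta_{sa}}=D_x(s)g_{sa},\qquad \sum_a g_{sa}=0,\qquad q_{sa^*}=\gamma(P^*e)_s-e_s. \tag{1}$$
Agent $i$ computes $\hat\nabla J_i(\theta)$ by averaging the unbiased G(PO)MDP estimate [2]
$$\sum_{t\ge0}\gamma^t l(s_t,a_t)\sum_{t'\le t}\nabla\log\pi(a_{t'}|s_{t'};\theta) \tag{2}$$
over $M\ge1$ independent trajectories started from $\rho$. Remark 3 covers trajectories of finite length.

### C. Over-the-air Aggregation

As in [1], the controller receives
$$v_k=\sum_{i=1}^N h_{i,k}\hat\nabla J_i(\theta^k)+n_k,\qquad n_k\sim\mathcal N(0,\sigma^2I), \tag{3}$$
where the gains $h_{i,k}$ are unknown to all parties.

> **Algorithm 1** (stepsize $\alpha$, shrinkage $\lambda\ge0$). For $k=0,\dots,K-1$:
>
> 1. The controller sends $\theta^k$ to the agents.
> 2. The agents compute $\hat\nabla J_i(\theta^k)$ and transmit together.
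> 3. The controller sets $\theta^{k+1}=(1-\lambda)\theta^k-\alpha v_k/N$.

The case $\lambda=0$ is Algorithm 2 of [1].

## III. Main Results

**Assumption 1.** $|l(s,a)|\le1$ for all $s,a$, and $\rho_{\min}=\min_s\rho(s)>0$.

**Assumption 2.** The gains are i.i.d. with mean $m_h>0$ and finite fourth moment, and $\sigma>0$. In each round, the gains and the noise are independent of each other, of the trajectories, and of the past.

Both assumptions are in force throughout. Put $\varsigma=\sigma/(m_h\sqrt N)$ and fix any number
$$\Gamma\ge\max\Big\{16,\ S,\ A,\ H,\ \frac1{\rho_{\min}},\ \|\theta^0\|_\infty,\ \varsigma,\ \frac1\varsigma,\ \frac{\mathbb Eh^4}{m_h^4},\ \log(NK)\Big\}.$$
We write $a\lesssim b$ for $a\le\Gamma^Cb$. Define
$$\eta=\alpha m_h,\qquad \omega=\eta/\sqrt N,\qquad \tau=\varsigma\omega,\qquad \chi=\omega^4K/\eta .$$
With standard Gaussian vectors $\xi^k$, the update becomes
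$$\theta^{k+1}=(1-\lambda)\theta^k-\eta\hat\nabla^k+\tau\xi^k,\qquad \hat\nabla^k=\frac1N\sum_i\frac{h_{i,k}}{m_h}\hat\nabla J_i(\theta^k). \tag{4}$$
A superscript $k$ on $\pi,q,g,e$ or $J$ means evaluation at $\theta^k$. The history before round $k$ is $\mathcal F_k$, and $\mathbb E_k$ is expectation given $\mathcal F_k$.

Lemmas 1 and 3 assume, for a sufficiently large universal $C_0$, that
$$\eta\le\Gamma^{-C_0},\qquad \omega^2K\ge1,\qquad 0\le\lambda\le\omega^2. \tag{5}$$
They concern a deterministic interval $I=[k_1,k_2)\subseteq[0,K)$, for which we set
$$\Delta=\max_s\mathbb E e_s^{k_1},\qquad \beta=\eta\Delta+\sqrt{\chi\Delta}+\chi .$$

The first lemma says that the gradient is small on average and that no state gets much worse. It adapts the monotonicity argument of [3] and the non-uniform smoothness idea of [16].

**Lemma 1.** *Let $G=\omega^2\sum_{k\in I}\|g^k\|$ and $R=\max_s\max_{k_1\le k\le k'\le k_2}(e_s^{k'}-e_s^k)$. Under (5), $\mathbb EG+\mathbb ER\lesssim\beta$.*

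*Proof:* See Appendix A.

The second lemma is deterministic. It is related in spirit to comparison theorems for ranked Brownian particles [17], but it allows arbitrary exchanges between nearby coordinates.

**Lemma 2.** *Let $L\ge16$ and $\lambda\in[0,1/2]$. Let $x^0=y^0\in\mathbb R^n$ and*
$$x^{k+1}=(1-\lambda)x^k+u^k+z^k,\qquad y^{k+1}=(1-\lambda)y^k+\Pi_kz^k .$$
*Here the permutation $\Pi_k$ gives the $j$-th largest coordinate of $y^k$ the entry of $z^k$ received by the $j$-th largest coordinate of $x^k$. Assume:*

1. *$\|u^k\|_1+\|z^k\|_1\le1$.*
2. *There are numbers $b_k\in[-3,3]$, with $b_0=0$, such that the sum of $u^k$ over the $j$ largest coordinates of $x^k$ is at most $b_{k+1}-(1-\lambda)b_k$ whenever $j=n$ or $x^k_{(j)}-x^k_{(j+1)}\ge L$.*

*Then $x^k_{(1)}\le y^k_{(1)}+nL$ for all $k$. If every $u^k$ sums to zero, then also $\|x^k\|_\infty\le\|y^k\|_\infty+nL$.*

*Proof:* See Appendix B.

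For each state $s$, define the *free logits* on $I$ by
$$y^{k_1}=\theta_s^{k_1},\qquad y^{k+1}=(1-\lambda)y^k+\tau\Pi_k\xi_s^k .$$
Here $\Pi_k$ fixes $a^*$ and matches the ranks of $\theta^k_s$ and $y^k$ among the other actions, as in Lemma 2. Since $\Pi_k$ is $\mathcal F_k$-measurable, the vectors $\Pi_k\xi^k_s$ are i.i.d. standard Gaussian and independent of $\mathcal F_{k_1}$.

Call $s$ *refreshed* if $y^k_{a^*}\ge\max_{a\ne a^*}y_a^k+2\Gamma^2$ in at least $\omega^{-2}$ rounds of $I$. A maximum over no actions is $-\infty$. The third lemma says that a refreshed state undergoes a step of value iteration.

**Lemma 3.** *Under (5), there is a random variable $Z\ge0$ with $\mathbb EZ\lesssim\beta$ such that*
$$e_s^{k_2}\le e_s^{k_1}+Z\quad\text{for all }s,\qquad e_s^{k_2}\le\gamma(P^*e^{k_1})_s+Z\quad\text{for all refreshed }s .$$

*Proof:* See Appendix C.

The last lemma is needed only when $\lambda=0$. Its scale $A/\log A$ agrees with the asymptotics of the "laggard" problem in [18].

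**Lemma 4.** *Let $B_0,\dots,B_{A-1}$ be independent standard Brownian motions, and let $V=B_0-\max_{a\ge1}B_a$.*

*(a) For $r\ge1$ there is an integer $\Lambda\in[4,\ r^2e^{CA/\log A}]$ such that, with probability at least $1/8$, $V\ge r$ on some unit interval in $[0,\Lambda-1]$.*

*(b) With probability at least $1/4$, $V\le0$ throughout $[1,e^{cA/\log A}]$.*

*Proof:* See Appendix D.

We can now state the main theorem.

**Theorem 1.** *There is a universal constant $C$ with the following property. If $K\ge\Gamma^CN$ and*
$$\alpha=\frac{\Gamma^8}{m_h}\sqrt{\frac NK},\qquad \lambda=\frac{\Gamma^6}K,$$
*then for every batch size $M\ge1$ and every state $s$,*
$$\mathbb E J_s(\theta^K)-J_s^*\le\frac{\Gamma^C}{\sqrt{NK}} .$$

*Proof:* See Appendix E.

**Remark 1.** The theorem needs no condition such as $\operatorname{Var}(h)\le(N+1)m_h^2$ in [1, Theorem 1]. If each agent scales its amplitude by $1/\sqrt N$, then $\varsigma$ does not depend on $N$. The speedup is therefore obtained at constant *total* transmit power. The bound involves $1/\varsigma$ because the proof uses the noise for exploration. On a very clean channel, the agents can lower their power.

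**Corollary 1.** *For $N\le1/\epsilon$ and $M=1$, Algorithm 1 reaches expected gap $\epsilon$ at every state in $\tilde O(1/(N\epsilon^2))$ rounds. Here $\tilde O$ hides a polynomial of universal degree in $\log(1/\epsilon)$ and in the MDP, initialization and channel parameters listed in $\Gamma$.*

No algorithm can use fewer than order $1/(N\epsilon^2)$ trajectories per agent. Indeed, suppose two actions lead to a good absorbing state with probabilities $1/2\pm\epsilon$, and otherwise to a bad one. A trajectory carries $O(\epsilon^2)$ Kullback–Leibler information about which action is better, so $\Omega(\epsilon^{-2})$ trajectories are needed in total.

The next two theorems concern the unmodified algorithm.

**Theorem 2.** *There are universal constants $c,C$ with the following property. If $\lambda=0$, $\alpha=N(NK)^{-2/5}/m_h$, $K\ge N^4$ and $NK\ge\Gamma^C$, then for every $M\ge1$ and every state $s$,*
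$$\mathbb E J_s(\theta^K)-J_s^*\le CH\,(NK)^{-c(1-\gamma)\log A/A}.$$

*Proof:* See Appendix F.

**Theorem 3.** *Let $\gamma\ge1/2$, and fix $A,N,M,K$. There are an MDP with $O(\log 2K)$ states and uniform $\rho$, and an initial point with $\|\theta^0\|_\infty=O(\log 2NMK)$, such that for $\lambda=0$, every stepsize and every channel,*
$$\mathbb EJ(\theta^K)-J^*\ge cH\,K^{-C(1-\gamma)\log A/A}.$$

*Proof:* See Appendix G.

**Remark 2.** The exponents in Theorems 2 and 3 match up to a universal factor, so no choice of stepsize or power can replace the shrinkage. Without shrinkage the logits spread like $\sqrt k$, and each step of value iteration multiplies the elapsed time. With shrinkage, all steps take equally long.

**Remark 3.** Truncating (2) at time $T$ changes each estimate by at most $\epsilon_T=2\sum_{t>T}(t+1)\gamma^t$. Given the gains and trajectories, this changes the Gaussian law of $v_k$ by at most $\epsilon_T\sum_i|h_{i,k}|/\sigma$ in total variation. The law of $\theta^K$ thus changes by at most $\Gamma^2K\sqrt N\epsilon_T$. Hence Theorems 1 and 2 also hold for trajectories of length $T\ge CH\log(\Gamma NK)$.

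## IV. Examples

We give two analytical examples in place of simulations.

*Stationarity without learning.* Suppose that the agents transmit nothing, $\lambda=0$, and $\alpha$ is fixed. Then $\theta^k$ is a Gaussian random walk, and the policy converges in law to a uniformly random deterministic policy. By (1), $\|g_s\|_1\le4H(1-\max_a\pi(a|s))$, so $\mathbb E\|\nabla J(\theta^k)\|^2\to0$. The stationarity criterion is met although nothing is learned.

*A noisy channel that outperforms an ideal one.* Let $0.96<\gamma<1$ and $S\ge CH^6$. By [5, Theorem 1], there is an MDP with $S$ states and at most three actions per state with the following property. With uniform $\rho$, $\theta^0=0$, exact gradients and stepsize $\eta<(1-\gamma)^2/5$, softmax PG needs at least $c\eta^{-1}S^{2^{cH}}$ iterations to reach $J-J^*\le0.07$.

Now let one agent send its gradients with $h\equiv1$ and $\sigma=1$. By Theorem 2, the same update rule reaches that accuracy in expectation within $S^C+H^{CH}$ rounds. With shrinkage, Theorem 1 gives $S^C$ rounds. Both proofs also apply to exact gradients, since these satisfy (7) below.

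## V. Conclusion

Receiver noise turns the stationarity of over-the-air federated PG into a finite-time guarantee of global optimality. With a small shrinkage, the rate is statistically optimal up to logarithms and the speedup is linear in the number of agents. Without shrinkage, the worst-case exponent is of order $(1-\gamma)\log A/A$.

The results require tabular policies and an initial distribution with full support. The degree of the polynomial in Theorem 1 is large and has not been optimized, and Theorem 3 uses a non-uniform initial policy. Extensions to function approximation and to agents that share one environment remain open here.

## Appendix A: Proof of Lemma 1

**Preliminaries.** Condition (5) and $\Gamma\ge\log(NK)$ imply
$$e^{-\Gamma}\le\omega^2,\qquad (NK)^{-1/2}\le\frac\eta N=\frac{\omega^2}\eta\le\chi,\qquad K\omega^4\le\chi,\qquad K\omega^6\le\chi^2. \tag{6}$$

Entry $(s,a)$ of (2) equals
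$$\sum_t\mathbf 1\{s_t=s\}\big(\mathbf 1\{a_t=a\}-\pi(a|s)\big)\sum_{t'\ge t}\gamma^{t'}l(s_{t'},a_{t'}).$$
The inner sum is at most $H\gamma^t$ in absolute value. So (2) has $\ell_1$ norm at most $2H^2$, and this entry has mean absolute value at most $2H^2\pi(a|s)$. The error $\zeta^k=\hat\nabla^k-\nabla J^k$ is an average of $N$ conditionally i.i.d. centered vectors. Therefore
$$\sum_a\hat\nabla^k_{sa}=0,\qquad \mathbb E_k|\hat\nabla^k_{sa}|\lesssim\pi^k(a|s),\qquad \mathbb E_k(\zeta^k_{sa})^2\lesssim\frac{\pi^k(a|s)}N,\qquad \mathbb E_k\|\zeta^k\|^4\lesssim\frac1{N^2}. \tag{7}$$
In particular, $w^k=-\eta\zeta^k+\tau\xi^k$ is conditionally centered, and $\mathbb E_k\|w^k\|^4\lesssim\omega^4$.

The matrix $(D_x(s))$ is $(I-\gamma P_\pi)^{-1}$. By the resolvent identity, $D_x$, $J_x$, $g$ and $\nabla J_x$ are bounded Lipschitz functions of the policy, with all constants $\lesssim1$.

**An additive step.** The performance difference identity [15] states that
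$$J_x(\theta+u)-J_x(\theta)=\sum_sD_x^{\theta+u}(s)\sum_a\pi(a|s;\theta+u)\,q_{sa}(\theta).$$
Since $\sum_ag_{sa}=0$, the right side equals
$$\sum_s\frac{D_x^{\theta+u}(s)}{\sum_a\pi(a|s;\theta)e^{u_{sa}}}\sum_ag_{sa}(\theta)(e^{u_{sa}}-1).$$
For $\|u\|\le1$, the fraction differs from $D_x^\theta(s)$ by $\lesssim\|u\|$. For $\|u\|>1$ we use the boundedness of $J_x$ and $\nabla J_x$. In both cases,
$$|J_x(\theta+u)-J_x(\theta)-\langle\nabla J_x(\theta),u\rangle|\lesssim\|g(\theta)\|\,\|u\|^2+\|u\|^4. \tag{8}$$

**A shrinkage step.** Along the ray $t\theta$, $t\in[1/2,1]$,
$$t\frac{d\pi(a|s)}{dt}=\pi(a|s)\Big(\log\pi(a|s)-\sum_{a'}\pi(a'|s)\log\pi(a'|s)\Big),\qquad t\frac{dJ_x}{dt}=\sum_{s,a}D_x(s)g_{sa}\log\pi(a|s).$$
The first derivative is $\lesssim1$ in absolute value. So $g$ and $\nabla J_x$ change by $\lesssim\lambda$ between $\theta$ and $(1-\lambda)\theta$.

In the second derivative, the terms with $\pi(a|s)\ge e^{-\Gamma}$ contribute $\lesssim\|g\|$, and the others contribute $\lesssim e^{-\Gamma}\le\omega^2$. Since $\lambda\le\omega^2$,
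$$|J_x((1-\lambda)\theta)-J_x(\theta)|\lesssim\omega^2\|g(\theta)\|+\omega^4 .$$

**One round.** Apply (8) at $(1-\lambda)\theta^k$ with $u=-\eta\nabla J^k+w^k$. This gives
$$J_x^{k+1}-J_x^k=-\eta\langle\nabla J_x^k,\nabla J^k\rangle+\mu_x^k+r_x^k, \tag{9}$$
where $\mu_x^k=\langle\nabla J_x((1-\lambda)\theta^k),w^k\rangle$ is a martingale difference and
$$\mathbb E_k(\mu_x^k)^2\lesssim\omega^2\|g^k\|^2+\omega^6,\qquad \mathbb E_k|r_x^k|\lesssim\eta^2\|g^k\|^2+\omega^2\|g^k\|+\omega^4 .$$
By (1), $\langle\nabla J_x,\nabla J\rangle\ge0$ and $\|\nabla J\|\ge\rho_{\min}\|g\|$.

**Summation.** Average (9) over $x\sim\rho$. Using $\eta\le\Gamma^{-C_0}$ and Young's inequality,
$$\mathbb E_kJ^{k+1}-J^k\le-\tfrac12\eta\rho_{\min}^2\|g^k\|^2+\Gamma^C\omega^4/\eta .$$
Hence $\mathcal E=\eta\sum_{k\in I}\mathbb E\|g^k\|^2\lesssim\Delta+\chi$. By Cauchy–Schwarz, $\mathbb EG\le\sqrt{\chi\mathcal E}\lesssim\beta$. By (6),
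$$\sum_{k\in I}\mathbb E|r^k_x|\lesssim\eta\mathcal E+\mathbb EG+\chi\lesssim\beta,\qquad \sum_{k\in I}\mathbb E(\mu_x^k)^2\lesssim\chi\mathcal E+\chi^2\lesssim\beta^2 .$$
The first term on the right of (9) is nonpositive. Doob's inequality and a sum over $x$ now give $\mathbb ER\lesssim\beta$. ∎

## Appendix B: Proof of Lemma 2

Let $\Sigma_j(x)$ be the sum of the $j$ largest entries of $x$. Put
$$\psi_j^k=\Sigma_j(x^k)-\Sigma_j(y^k)-b_k,\qquad c_j=3+Lj(n-j).$$
We show by induction on $k$ that $\psi_j^k\le c_j$ for all $0\le j\le n$. This holds at $k=0$, and it always holds for $j=0$. For $j=n$, the second hypothesis gives $\psi_n^{k+1}\le(1-\lambda)\psi_n^k$.

Let $0<j<n$. The first hypothesis and $|b_k|\le3$ give $\psi_j^{k+1}\le(1-\lambda)\psi_j^k+8$. Since $c_j\ge8$, this suffices when $\psi_j^k\le c_j-8$. Otherwise,
$$\big(x^k_{(j)}-x^k_{(j+1)}\big)-\big(y^k_{(j)}-y^k_{(j+1)}\big)=2\psi_j^k-\psi^k_{j-1}-\psi^k_{j+1}\ge2L-16\ge L .$$
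So $x^k$ has a gap of at least $L$ after rank $j$, and its $j$ largest coordinates remain the $j$ largest after the step.

Let $\bar z$ be the sum of $z^k$ over these coordinates. Then
$$\Sigma_j(x^{k+1})\le(1-\lambda)\Sigma_j(x^k)+\bar z+b_{k+1}-(1-\lambda)b_k,\qquad \Sigma_j(y^{k+1})\ge(1-\lambda)\Sigma_j(y^k)+\bar z .$$
Thus $\psi_j^{k+1}\le(1-\lambda)\psi_j^k\le c_j$, which completes the induction.

Taking $j=1$ gives $x^k_{(1)}-y^k_{(1)}\le L(n-1)+6\le nL$. If every $u^k$ sums to zero, then $\Sigma_n(x^k)=\Sigma_n(y^k)$, and taking $j=n-1$ gives $x^k_{(n)}\ge y^k_{(n)}-nL$. ∎

## Appendix C: Proof of Lemma 3

**A good event.** Let
$$f_k=\eta\sum_{s,a}|\hat\nabla^k_{sa}|\,\mathbf 1\{\pi^k(a|s)\le e^{-\Gamma}\}.$$
Let $\mathcal G$ be the event that $\sum_{k<K}f_k\le1$ and that $\eta\|\hat\nabla^k\|_1+\tau\|\xi^k\|_1\le1$ for all $k<K$. Since $\eta\|\nabla J\|_1\le1/2$, Markov's inequality, (6) and (7) give
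$$\mathbb P(\mathcal G^c)\lesssim\eta Ke^{-\Gamma}+K\omega^4\le2\chi. \tag{10}$$

**Reduction.** Let $\delta_s=\min_{k\in I}(-q^k_{sa^*})_+\le2H$. At a minimizing round $k$, (1) gives $e_s^k\le\gamma(P^*e^k)_s+\delta_s$. Therefore
$$e_s^{k_2}\le\gamma(P^*e^{k_1})_s+\delta_s+2R .$$
Both inequalities of the lemma hold with $Z=2R+\sum_s\delta_s\mathbf 1\{s\text{ refreshed}\}$. It remains to bound the mean of each summand. We may assume that $s$ has at least two actions, since otherwise $\delta_s=0$.

**Sampling noise on the optimal action.** Fix $\delta>0$ and define the martingale
$$\nu_k=\eta\sum_{k_1\le j<k}\zeta^j_{sa^*}\mathbf 1\{q^j_{sa^*}<-\delta\}.$$
When the indicator is one, $\pi^j(a^*|s)\le\|g^j\|/\delta$. So (7) and Doob's inequality give
$$\mathbb P\big(\max_{k_1\le k\le k_2}|\nu_k|>1\big)\lesssim\mathbb EG/\delta. \tag{11}$$

**Comparison with the free logits.** Suppose that $\mathcal G$ holds, $\delta_s>\delta$, and $\max_k|\nu_k|\le1$. Summation by parts shows that
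$$\bar\nu_k=\sum_{k_1\le j<k}(1-\lambda)^{k-1-j}(\nu_{j+1}-\nu_j)$$
satisfies $|\bar\nu_k|\le2$. Throughout $I$, entry $(s,a^*)$ of the true gradient is negative, so $\eta\hat\nabla^k_{sa^*}\le\nu_{k+1}-\nu_k$. Consequently,
$$\theta^k_{sa^*}\ge y^k_{a^*}-2. \tag{12}$$

We apply Lemma 2 to the other logits at $s$, with $L=\Gamma$, $u^k=-\eta\hat\nabla_s^k$ and $z^k=\tau\xi_s^k$ restricted to those actions. An action below a gap of size $\Gamma$ has probability at most $e^{-\Gamma}$. Since $\sum_a\hat\nabla^k_{sa}=0$, every sum in the second hypothesis of Lemma 2 is at most
$$\eta\hat\nabla^k_{sa^*}+f_k\le\nu_{k+1}-\nu_k+f_k .$$
That hypothesis therefore holds with $b_k=\bar\nu_k+\sum_{k_1\le j<k}(1-\lambda)^{k-1-j}f_j$, and we obtain
$$\max_{a\ne a^*}\theta^k_{sa}\le\max_{a\ne a^*}y_a^k+\Gamma^2. \tag{13}$$

If $s$ is also refreshed, (12) and (13) show that $a^*$ has the largest logit in at least $\omega^{-2}$ rounds. In each of them $\pi^k(a^*|s)\ge1/A$, so $\|g^k\|\ge\delta/A$. Hence $G\ge\delta/A$.

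**Integration.** Combining this with (10), (11) and Lemma 1,
$$\mathbb P(\delta_s>\delta,\ s\text{ refreshed})\lesssim\chi+\beta/\delta .$$
Integrate over $\delta\in(0,2H]$, bounding the probability by one when $\delta\le\chi$. By (6), $\log(2H/\chi)\le2\Gamma$, so the integral is $\lesssim\beta$. ∎

## Appendix D: Proof of Lemma 4

(a) Choose $x$ with $\bar\Phi(x)=1/(8A)$. Then $x\ge1$, and $x^2$ is of order $\log A$. Put
$$y=x+1/x,\qquad r'=\sqrt{2\log(4A)},\qquad t_0=x^2(r+2r')^2 .$$
The process $O_u=B_0(t_0e^u)/\sqrt{t_0e^u}$ is a stationary Ornstein–Uhlenbeck process with generator $\frac12f''(z)-\frac z2f'(z)$. Its mean passage time from $z<y$ to $y$ is $2\int_z^y\Phi/\phi$.

Let $u^*$ be the first $u\ge0$ with $O_u\ge y$. Averaging over $O_0$ gives
$$\mathbb Eu^*=2\int_{-\infty}^y\frac{\Phi^2}{\phi}\le C+\frac4{y\phi(y)}\le\frac{CA}{\log A},$$
because $\phi(y)\ge e^{-2}\phi(x)\ge e^{-2}x\bar\Phi(x)$.

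Let $t^*=t_0e^{u^*}$. Each of the following events has probability at least $1/2$ given the preceding ones:

1. $u^*\le2\mathbb Eu^*$, by Markov's inequality.
2. $B_a(t^*)\le x\sqrt{t^*}$ for all $a\ge1$, by independence from $B_0$ and a union bound.
3. No $B_a$, $a\ge0$, moves farther than $r'$ from $B_a(t^*)$ during $[t^*,t^*+1]$, by the strong Markov property and the reflection principle.

On their intersection, $V\ge\sqrt{t^*}/x-2r'\ge r$ on $[t^*,t^*+1]$. Take $\Lambda=\lceil t_0e^{2\mathbb Eu^*}\rceil+2$.

(b) By the arcsine law, $B_0<B_1$ throughout $[1,2]$ with probability $1/4$. This covers bounded $A$ after decreasing $c$.

For large $A$, let $I_0=[1,1+1/\log A]$. With $\xi$ standard normal, the reflection principle gives
$$p_+(x):=\mathbb P(\sup_{I_0}B_0\ge x)=\mathbb E\bar\Phi\Big(x-\frac{|\xi|}{\sqrt{\log A}}\Big),\qquad p_-(x):=\mathbb P(\inf_{I_0}B_0\ge x)=\mathbb E\bar\Phi\Big(x+\frac{|\xi|}{\sqrt{\log A}}\Big).$$
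Since $\phi(z)/\bar\Phi(z)\le1+z_+$, both are within constant factors of $\bar\Phi(x)$ for $x\le2\sqrt{\log A}$. By monotonicity, $p_+\le Cp_-+C/A$ everywhere.

Let $m=\max_{a\ge1}\inf_{I_0}B_a$. Symmetry gives $\mathbb Ep_-(m)=1/A$. Hence
$$\mathbb P(V>0\text{ somewhere in }I_0)\le\mathbb Ep_+(m)\le C/A .$$
Brownian scaling and a union bound over $\lfloor A/(2C)\rfloor$ consecutive dilations of $I_0$ prove (b). ∎

## Appendix E: Proof of Theorem 1

Here $\eta=\Gamma^8\sqrt{N/K}$, $\omega^2=\Gamma^{16}/K$ and $\chi=\Gamma^{24}/\sqrt{NK}$. So (5) holds when $K\ge\Gamma^CN$.

Let $n=\lceil2\Gamma/\lambda\rceil$ and $U=\lceil8\Gamma^3\rceil$. Then $2nU\le K$. Consider the epochs $[k_j,k_{j+1})$, where $k_j=K-2n(U-j)$ and $0\le j<U$.

**Probability of refreshing a state.** Fix an epoch and a state $s$. Its free logits are
$$y^k=(1-\lambda)^{k-k_j}\theta_s^{k_j}+Y^k,$$
where $Y$ is independent of $\mathcal F_{k_j}$ and has i.i.d. centered Gaussian coordinates. In the last $n$ rounds of the epoch, their variance is at least $\tau^2/(4\lambda)\ge\Gamma^8/4$. Their density is then at most $\Gamma^{-4}$, so by symmetry
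$$\mathbb P\Big(Y^k_{a^*}\ge\max_{a\ne a^*}Y_a^k+3\Gamma^2\Big)\ge\frac1A-\frac3{\Gamma^2}\ge\frac1{2A}.$$

Let $\mathcal L_s$ be the event that this lead occurs in at least $n/(4A)$ of those rounds. The fraction of rounds with a lead lies in $[0,1]$ and has mean at least $1/(2A)$. Hence $\mathbb P(\mathcal L_s)\ge1/(4A)$.

On $\mathcal G$ we have $(1-\lambda)^n\|\theta^{k_j}\|_\infty\le e^{-2\Gamma}(\Gamma+K)\le1$. Also $n/(4A)\ge1/(2\lambda)\ge\omega^{-2}$. Thus $s$ is refreshed on $\mathcal L_s\cap\mathcal G$.

**Contraction.** By Lemma 3,
$$e_s^{k_{j+1}}\le\mathbf 1_{\mathcal L_s}\gamma(P^*e^{k_j})_s+\mathbf 1_{\mathcal L_s^c}e_s^{k_j}+Z+2H\mathbf 1_{\mathcal G^c}.$$
Let $\Delta_j=\max_s\mathbb Ee_s^{k_j}$. Since $\mathcal L_s$ is independent of $\mathcal F_{k_j}$, (10) gives
$$\Delta_{j+1}\le\Big(1-\frac1{4AH}\Big)\Delta_j+\Gamma^{C_1}\big(\eta\Delta_j+\sqrt{\chi\Delta_j}+\chi\big)$$
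for a universal $C_1$. Choose the constant in $K\ge\Gamma^CN$ so that $\Gamma^{C_1}\eta\le1/(16AH)$. Young's inequality then yields
$$\Delta_{j+1}\le\Big(1-\frac1{8AH}\Big)\Delta_j+\Gamma^C\chi .$$
Since $U\ge8AH\Gamma$ and $k_U=K$,
$$\max_s\mathbb Ee_s^K\le2He^{-\Gamma}+8AH\,\Gamma^C\chi\lesssim(NK)^{-1/2}.\qquad∎$$

## Appendix F: Proof of Theorem 2

Let $X=(NK)^{1/5}$. Then $N\le X$, $\eta\le1/X$, $\omega^2K=X$ and $\chi=1/X$. So (5) holds, and $\beta\lesssim X^{-1/2}$ on every interval.

Put $\kappa^2=12\log(2e(2A+1))$, and take $\Lambda$ from Lemma 4(a) with $r=2\kappa+3$. Then $\log\Lambda\le CA/\log A$. Define
$$k_0=\lceil\Gamma^7/\omega^2\rceil,\qquad k_j=k_0\Lambda^j,\qquad U=\max\{j:k_j\le K\}.$$
We have $\tau\sqrt{k_0}\ge2\Gamma^2$ and $\sqrt X\le K/k_0\le X$. Hence
$$\frac{\log X}{2\log\Lambda}-1\le U\le\Gamma. \tag{14}$$

**Good pairs.** For each $s$, apply Lemma 2 to all of $\theta_s$ from time zero, with $L=\Gamma$ and $b_k=\sum_{j<k}f_j$. On $\mathcal G$ this gives
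$$\|\theta_s^k\|_\infty\le\tau\|W_s^k\|_\infty+2\Gamma^2,$$
where $W_s^k$ is the sum of the rank-matched noises before round $k$. The permutations are predictable, so all the coordinates $W_{sa}$ are independent standard Gaussian random walks.

Call a pair $(s,j)$:

- *calm* if $\|W_s^{k_j}\|_\infty\le\kappa\sqrt{k_j}$;
- *lucky* if, for the free logits on $[k_j,k_{j+1})$, entry $a^*$ of $y^k-y^{k_j}$ exceeds all other entries by at least $r\tau\sqrt{k_j}$ in at least $k_j$ rounds;
- *good* if it is both calm and lucky.

Calmness is $\mathcal F_{k_j}$-measurable. By Lemma 4(a) and Brownian scaling, a pair is lucky with probability at least $1/8$ given $\mathcal F_{k_j}$. On $\mathcal G$, a calm pair has $\|\theta_s^{k_j}\|_\infty\le(\kappa+1)\tau\sqrt{k_j}$. So on $\mathcal G$, state $s$ is refreshed in epoch $j$ whenever $(s,j)$ is good.

**Chains of good pairs.** For a sequence of states $(s_0,s_1,\dots)$, let $\ell_j$ be the largest $\ell$ for which there are epochs $j>j_0>\dots>j_{\ell-1}\ge0$ with every $(s_i,j_i)$ good. If $(s_0,j)$ is good, then
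$$\ell_{j+1}(s_0,s_1,\dots)=1+\ell_j(s_1,s_2,\dots).$$
Otherwise $\ell_{j+1}=\ell_j$.

Let $\mathbf E_s$ average over a $P^*$-trajectory from $s$ that is independent of the algorithm. Let $Z_i$ be the variable of Lemma 3 for epoch $i$. Induction on $j$ gives, on $\mathcal G$,
$$e_s^{k_j}\le2H\,\mathbf E_s\gamma^{\ell_j}+\sum_{i<j}Z_i. \tag{15}$$

**Long chains are likely.** Fix the trajectory and let $n=\lfloor U/64\rfloor$. We claim that
$$\mathbb P(\ell_U<n)\le2e^{-n}. \tag{16}$$
Assume $n\ge1$. Place a pointer at $s_{n-1}$, and let $s(j)$ be its state in epoch $j$. Move it one place toward $s_0$ whenever $(s(j),j)$ is good, and keep it at $s_0$ once it arrives. Let $N_c$ and $N_g$ count the calm and the good pairs $(s(j),j)$ with $j<U$. If $N_g\ge n$, then $\ell_U\ge n$.

There are at most $2^U$ possible sequences $s(\cdot)$. Fix one of them, a set $E$ of at least $U/2$ epochs, and a sign and an action $a_j$ for each $j\in E$. The variable
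$$\sum_{j\in E}\pm W^{k_j}_{s(j)a_j}\big/\sqrt{k_j}$$
is Gaussian with variance at most $3|E|$, because terms $j$ and $j'$ have correlation at most $2^{-|j-j'|}$. It exceeds $\kappa|E|$ with probability at most $e^{-\kappa^2U/12}$. A union bound gives
$$\mathbb P(N_c<U/2)\le2^U(2A+1)^Ue^{-\kappa^2U/12}=e^{-U}.$$

The actual pointer $s(j)$ is $\mathcal F_{k_j}$-measurable, and a calm pair is good with conditional probability at least $1/8$. Successive conditioning gives $\mathbb E[2^{-N_g}e^{N_c/16}]\le1$. Therefore
$$\mathbb P(N_g<n,\ N_c\ge U/2)\le2^ne^{-U/32}\le e^{-n},$$
which proves (16).

**Conclusion.** By (16), $\mathbb E\gamma^{\ell_U}\le3e^{-(1-\gamma)n}$. Combine this with (10), (15), and the first inequality of Lemma 3 on $[k_U,K)$:
$$\mathbb Ee_s^K\le6He^{-(1-\gamma)n}+\Gamma^CX^{-1/2}.$$
The last term is at most $X^{-1/4}$ once $NK$ exceeds a large enough power of $\Gamma$. By (14), $n\ge c\log(NK)\log A/A-2$. The theorem follows. ∎

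## Appendix G: Proof of Theorem 3

**The instance.** Let $\Lambda'=e^{cA/\log A}$ be as in Lemma 4(b), and let $n=48+\lceil8\log K/\log\Lambda'\rceil$. The states are $0,1,\dots,2n$ and $\bot$.

States $0$ and $\bot$ are absorbing. The loss is $-1$ at state $0$ and zero elsewhere. At a state $j\in\{1,\dots,2n\}$, action $a^*$ leads to $j-1$, and the other $A-1$ actions lead to $\bot$. Thus
$$e_j=H\gamma^j\Big(1-\prod_{i=1}^j\pi(a^*|i)\Big). \tag{17}$$
Set $\theta^0_{ja^*}=-D_0$ with $D_0=\log(8nNMK)$, and set all other logits to zero.

**The noise opens states slowly.** Let $W_j^k=\sum_{k'<k}\xi_j^{k'}$. Call $j$ *open* at time $k$ if $W^k_{ja^*}$ strictly exceeds all other entries of $W_j^k$. No state is open at time zero. Put $t_0=1$, and let $t_j$ be the first time $k\ge t_{j-1}$ at which $j$ is open.

The time $t_{j-1}$ depends only on $W_1,\dots,W_{j-1}$. Given these walks, Lemma 4(b) shows that $t_j>\Lambda't_{j-1}$ with probability at least $1/4$. By binomial domination and Chebyshev's inequality, this occurs for at least $n/8$ indices $j\le n$ with probability at least $3/4$. In that case $t_n>K$.

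**The gradient must wait for the noise.** Let $F_j$ be the first round in which a sampled trajectory visits $j$ and then reaches $0$. These times are nondecreasing in $j$. Before round $F_j$, every trajectory through $j$ has zero loss, so block $j$ of every gradient estimate vanishes. Hence $\theta_j^k=\theta_j^0+\tau W_j^k$ for $k\le F_j$, and
$$k\le F_j\ \text{ and }\ j\text{ is not open at }k\quad\Longrightarrow\quad\pi^k(a^*|j)\le e^{-D_0}. \tag{18}$$

The premise of (18) is $\mathcal F_k$-measurable. So the probability that some trajectory, in some round $k<K$, takes $a^*$ at a state satisfying it is at most $2nNMKe^{-D_0}=1/4$. Outside this event, $F_j<K$ implies that $j$ is open at time $F_j$. Induction on $j$ then gives $F_j\ge\min\{t_j,K\}$.

**Conclusion.** With probability at least $1/2$, these inequalities hold and $t_n>K$. Let $j\le n$ be the first index with $t_j>K$. Then $j$ is not open at time $K$ and $F_j\ge K$, so (18) gives $\pi^K(a^*|j)\le1/2$.

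By (17), the states $n,\dots,2n$ then have gap at least $H\gamma^{2n}/2$, and they make up half of all states. Since $\gamma\ge e^{-2(1-\gamma)}$ for $\gamma\ge1/2$,
$$\mathbb EJ(\theta^K)-J^*\ge\frac{H\gamma^{2n}}8\ge cH\,K^{-C(1-\gamma)\log A/A}.\qquad∎$$
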